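\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DL}{{\bf DL}}
\newcommand{\non}{{\sim}}
\newcommand{\str}{\mathit{str}}
\newcommand{\pro}{\mathit{pro}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\nt}{\mathop{\mathit{not}}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Five Postulates Leave Two Treatments of Ambiguity\\ in Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The four main logics of the framework $\DL$ either block ambiguity or propagate it, and this choice alone determines their expressiveness with respect to addition of rules. We ask what other choices there could be. Treating a logic as an arbitrary map from propositional theories to conclusions, we state five independent postulates about what it proves from loop-free theories of defeasible rules without priorities. On these theories exactly two behaviours satisfy the postulates: blocking and propagation. Without the fifth postulate, Cut, the solutions form a chain of order type $\omega+1$ that has these two as its ends. We then turn to arbitrary theories, and to logics that satisfy the postulates, have finite proofs, and treat facts, strict rules, defeaters and priorities as $\DL$ does, apart from a choice of defeat policy. There is a continuum of such logics. Under simulation with respect to addition of rules, with no bound on size, they have exactly two degrees of expressiveness.
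\end{abstract}

\section{Introduction}

A defeasible logic draws conclusions from rules that may contradict each other. When the reasons for $p$ and for $\neg p$ are evenly matched, a sceptical logic concludes neither, and $p$ is called ambiguous. The logic must then decide what effect $p$ has on later inferences. The standard test is the theory
\[
D_{amb}: \qquad \Rightarrow p \qquad \Rightarrow \neg p \qquad \Rightarrow q \qquad p \Rightarrow \neg q .
\]
An \emph{ambiguity blocking} logic concludes $q$, because the objection to $q$ rests on an unproved premise. An \emph{ambiguity propagating} logic does not, because that premise might still hold. The disagreement goes back to work on inheritance networks \cite{THT87,MS91,Stein92}, and recent systems still provide both treatments \cite{Billington26}. A second design choice is whether several rules may combine to overcome their opponents (\emph{team defeat}) or one rule must do so alone (\emph{individual defeat}).

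Maher \cite{Maher12} proposed to measure the substance of such choices by asking whether one logic can simulate another, in a way that survives additions to the theory. For the four main logics of the framework $\DL$ \cite{flexf} the answer is known. With respect to addition of rules, blocking and propagation are incomparable \cite{Maher12}, while team and individual defeat are equivalent \cite{Maher13}. But these results compare four logics that happen to have been defined. They do not say whether blocking and propagation are two samples from a large space of reasonable treatments, or the whole of it.

In this paper we determine that space, relative to five postulates. We assume no inference rules, no truth values, and not even that the logic is computable. The postulates concern \emph{simple} theories, which consist of defeasible rules and have no priorities or loops. They say that improving the case for a conclusion does not lose it, that two consecutive steps of reasoning can be merged, that trivial premises can be evaluated, that the logic is consistent and accepts an unopposed presumption, and that conclusions can be used as lemmas (Cut).

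The main result is that a logic satisfying the postulates proves, from every simple theory, exactly what the blocking logic $\DL(\partial)$ proves, or else, from every simple theory, exactly what the propagating logic $\DL(\delta)$ proves. Thus its verdict on $D_{amb}$ determines its verdicts on all simple theories. No postulate can be omitted. We also find all solutions of the first four postulates. There are infinitely many, but all of them are thresholds on one numerical measure of strength.

A second result returns to expressiveness, for theories in the full propositional language. It needs two further conditions, which fix the treatment of loops and of the remaining syntax while leaving open a continuum of defeat policies. Two logics meeting all the conditions simulate each other with respect to addition of rules if they agree on $D_{amb}$, and otherwise neither simulates the other. The simulation is polynomial when the simulated logic uses team or individual defeat.

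The next section recalls the logics of $\DL$ and the notion of simulation. The three sections after it state the postulates, solve the first four, and add Cut. Two further sections extend the analysis to the full language and give the simulation. We end with a discussion of the results and of related work.

\section{Defeasible Logic}

We summarize what we need; see \cite{TOCL10,Maher12} for more detail. A \emph{theory} $D=(F,R,>)$ has a finite set $F$ of literals (the facts), a finite set $R$ of labelled rules, and an acyclic superiority relation $>$ on $R$. A rule has a finite set of literals as its body, whose members we call \emph{premises}, and a literal as its head. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). A rule $\Rightarrow q$ is a \emph{presumption}. The complement of $q$ is $\non q$. $R[q]$ is the set of rules with head $q$, and $R_{sd}[q]$ omits the defeaters. $\Sigma(D)$ is the set of literals of $D$ and their complements.

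A theory is \emph{plain} if it has only defeasible rules, with no facts or priorities. It is \emph{loop-free} if its propositions can be ordered so that, in each rule, those of the body precede that of the head. It is \emph{simple} if it is plain and loop-free.

The logics of $\DL$ derive tagged literals. $+\Delta q$ is inferred if $q$ is a fact or some strict rule for $q$ has all its premises tagged $+\Delta$. The four defeasible tags $d$ are $\partial$, $\partial^*$, $\delta$ and $\delta^*$. Let $d'$ be, respectively, $\partial$, $\partial^*$, $\sigma$ and $\sigma^*$.
\begin{itemize}
\item $+d\,q$ is inferred if $+\Delta q$, or if $-\Delta\non q$ and $P$ beats $C$. Here $P$ consists of the rules of $R_{sd}[q]$ with all premises tagged $+d$, and $C$ of the rules of $R[\non q]$ with no premise tagged $-d'$.
\item $+\sigma q$ is inferred if $+\Delta q$, or if some $r\in R_{sd}[q]$ has all premises tagged $+\sigma$ and each $s\in R[\non q]$ with $s>r$ has a premise tagged $-\delta$. The rule for $\sigma^*$ is the same, with starred tags.
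\end{itemize}
For $\partial$ and $\delta$ (team defeat), $P$ beats $C$ if $P\neq\emptyset$ and each member of $C$ is inferior to a member of $P$. For $\partial^*$ and $\delta^*$ (individual defeat), $P$ beats $C$ if one member of $P$ is superior to all members of $C$.

The condition for a negative tag is the strong negation of that for the positive tag: negate the condition, and then read the absence of a tag as the presence of the tag of opposite sign. The conclusions of $\DL(d)$ form the least set closed under these inference rules. The logics $\DL(\partial)$ and $\DL(\partial^*)$ block ambiguity, and the other two propagate it. Without priorities the stars make no difference.

By a \emph{logic} we mean any function that assigns to each theory a set of defeasible conclusions $+q$ and $-q$, along with the $\Delta$ conclusions above. For $\DL(d)$ these are $+d\,q$ and $-d\,q$. When $+q$ is assigned to $D$ we say that $D$ \emph{proves} $q$.

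\begin{definition}
$D'$ in $L'$ \emph{simulates} $D$ in $L$ with respect to addition of rules if, for every finite set $A$ of new rules with $\Sigma(A)\cap\Sigma(D')\subseteq\Sigma(D)$, the theories $D+A$ in $L$ and $D'+A$ in $L'$ have the same strict and defeasible conclusions in $\Sigma(D+A)$. The rules of $A$ may be of any type, but take part in no priorities. $L'$ simulates $L$ if every theory in $L$ is simulated by some theory in $L'$.
\end{definition}

This notion is from \cite{Maher12}; as in \cite{Maher20}, conclusions about the language of $A$ are included in the comparison.

\section{Postulates for Defeasible Logics}

The first postulate compares the reasons bearing on two literals. A \emph{case} is, inductively, a pair $(X;Y)$ of finite sets of bodies, where a \emph{body} is now a finite set of cases. In a simple theory, the case of $q$ is obtained by letting $X$ consist of the bodies of the rules for $q$, and $Y$ of the bodies of the rules for $\non q$, with each premise replaced by its own case. The relation $\sqsubseteq$, read ``is no better than'', is defined recursively on bodies, sets of bodies and cases:
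\[
\begin{array}{lll}
B\sqsubseteq B' & \text{iff} & \text{for each } y\in B' \text{ there is } x\in B \text{ with } x\sqsubseteq y,\\
X\sqsubseteq X' & \text{iff} & \text{for each } B\in X \text{ there is } B'\in X' \text{ with } B\sqsubseteq B',\\
(X;Y)\sqsubseteq(X';Y') & \text{iff} & X\sqsubseteq X' \text{ and } Y'\sqsubseteq Y.
\end{array}
\]
Thus a case improves when it gains supporting rules or loses opposing ones, and a body improves when it has fewer or better premises. The relation is reflexive.

\begin{definition}\label{def:post}
In the following postulates all theories are simple.
\begin{description}
\item[A Fortiori.] If $D$ proves $q$, and the case of $q$ in $D$ is no better than the case of $q'$ in $D'$, then $D'$ proves $q'$.

\item[Chaining.] Suppose that $t\Rightarrow q$ is the only rule for $q$, that the proposition $t$ occurs in no other body, and that $\neg t$ and $\non q$ occur in no body. Delete this rule and replace the heads $t$ and $\neg t$ by $q$ and $\non q$. Then the same literals are proved, apart from $t$, $\neg t$ and $\non q$.

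\item[Trivial Premises.] The same literals are proved after either of these changes: (a) deleting $p$ from a body, when $\Rightarrow p$ is the only rule for $p$ and there is none for $\non p$; (b) deleting a rule with premise $p$, when there is no rule for $p$.

\item[Consistency.] No theory proves both $q$ and $\non q$, and $\{\Rightarrow p\}$ proves $p$.

\item[Cut.] If $D$ proves $p$ and $D+\{\Rightarrow p\}$ proves $q$, then $D$ proves $q$.
\end{description}
A logic is \emph{regular} if it satisfies the first four postulates.
\end{definition}

A Fortiori implies that the verdict on a literal depends only on its case, so we may say that a logic \emph{accepts} a case. This expresses the directly sceptical approach, as opposed to the intersection of extensions \cite{MS91,Horty02}. For example, adding $\neg p\Rightarrow q$ to $\{\Rightarrow p,\ \Rightarrow\neg p,\ p\Rightarrow q\}$ does not change the case of $q$, and so cannot make $q$ a floating conclusion. For the same reason, repeating an argument gives it no extra weight.

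Chaining says that, on a line of reasoning with no branches, it does not matter at which step an objection is raised. Trivial Premises removes conditions that are certainly met and rules that have no support. Cut, adapted from \cite{KLM90}, allows a conclusion to be stored as a presumption without making anything new provable. None of the postulates refers to ambiguity, or to any status of a literal other than being proved.

\section{Regular Logics Form a Chain}\label{sect:chain}

We define the \emph{strength} of a case by
\[
\str(X;Y)=\min\Bigl(\str(X),\ 1-\half\,\str(Y)\Bigr),
\qquad
\str(X)=\max_{B\in X}\ \min_{x\in B}\ \str(x),
\]
where an empty maximum is $0$ and an empty minimum is $1$. If $q$ has case $(X;Y)$ we write $\str(q)$ for its strength and $\pro(q)$ for $\str(X)$. Note that $\str(Y)=\pro(\non q)$.

Let $c_{-1}=0$ and $c_{j+1}=1-\half c_j$. Every strength belongs to the set $S$ of these numbers, which is ordered as follows:
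\[
0=c_{-1}<c_1<c_3<\cdots<\tfrac23<\cdots<c_4<c_2<c_0=1 .
\]
On simple theories, let $L_k$ ($k=0,1,2,\ldots$) prove the literals of strength at least $c_{2k}$, and let $L_\infty$ prove those of strength greater than $\frac23$.

\begin{example}\label{ex:chain}
Consider the rules $\Rightarrow p_i$ for $0\le i\le m$, and $p_i\Rightarrow\neg p_{i+1}$ for $0\le i<m$. The strength of $p_i$ is $c_i$, so the strengths begin $1,\frac12,\frac34,\frac58,\frac{11}{16}$. $L_0$ proves only $p_0$. $L_1$ also proves $p_2$, disregarding the objection from the ambiguous $p_1$, but it does not prove $p_4$. $L_\infty$ proves every $p_i$ with $i$ even. Letting $m$ grow shows that the $L_k$ are distinct.
\end{example}

\begin{theorem}\label{thm:chain}
A logic is regular if and only if, for some $k\in\{0,1,\ldots,\infty\}$, it proves the same literals as $L_k$ from every simple theory.
\end{theorem}

We first check that each $L_k$ is regular. By induction, $x\sqsubseteq y$ implies $\str(x)\le\str(y)$, which gives A Fortiori. Chaining holds because
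\[
\min\bigl(\min(u,1-\half v),\,1-\half w\bigr)=\min\bigl(u,\,1-\half\max(v,w)\bigr).
\]
The premises in Trivial Premises have strength $1$ and $0$, respectively, so no strength is changed. Finally, an unopposed presumption has strength $1$, and $\str(q)>\frac23$ implies $\str(\non q)\le\pro(\non q)<\frac23$.

For the converse, fix a regular logic. We compare cases by their effect in all contexts, and show that every case is interchangeable with one from a fixed chain.

A \emph{context} $K$ is a hole, or has the form $(X\cup\{B\cup\{K'\}\};Y)$ or $(X;Y\cup\{B\cup\{K'\}\})$ for a context $K'$. It is \emph{positive} if the last form is used an even number of times, and \emph{negative} otherwise. $K[x]$ is the result of filling the hole with $x$. Write $x\preceq y$ if acceptance of $K[x]$ implies acceptance of $K[y]$ for all positive $K$, and the reverse implication holds for all negative $K$. Write $x\equiv y$ if $x\preceq y$ and $y\preceq x$.

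The relation $\preceq$ is a preorder. Since contexts compose, positive contexts preserve it and negative contexts reverse it; in particular, equivalent cases can be substituted for each other anywhere. Contexts act on $\sqsubseteq$ in the same way, so by A Fortiori $x\sqsubseteq y$ implies $x\preceq y$.

Let
\[
\can0=(\emptyset;\{\emptyset\}),\qquad \can1=(\{\emptyset\};\emptyset),\qquad n(x)=(\{\emptyset\};\{\{x\}\}).
\]
Thus $n(x)$ is the case of a presumption facing one objection, whose only premise has case $x$. We have $\can0\sqsubseteq x\sqsubseteq\can1$ for all $x$, and $n$ reverses $\preceq$.

\begin{lemma}\label{lem:laws}
Adding $\can1$ to a body of a case, or adding the body $\{\can0\}$ to either of its components, gives an equivalent case. Furthermore,
\begin{equation}\label{eq:merge}
(\{\{(X;Y)\}\};\,Y')\ \equiv\ (X;\,Y\cup Y').
\end{equation}
\end{lemma}

\begin{proof}
Place the enlarged case, or the left side of (\ref{eq:merge}), in any context. Write the result out as a simple theory, using a separate proposition for each occurrence of a case within it. No negative literal occurs in a body, and no proposition occurs in two bodies. Hence Trivial Premises (a), Trivial Premises (b) or Chaining, respectively, applies at the hole. It preserves the verdict on the outermost proposition, whose case becomes the other case in the same context.
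\end{proof}

Define $\can{c_{j+1}}=n(\can{c_j})$ for $j\ge0$. By Lemma~\ref{lem:laws}, $n(\can0)\equiv\can1$. Hence
\begin{equation}\label{eq:n}
n(\can u)\equiv\can{1-\half u}\qquad\text{for all } u\in S.
\end{equation}

\begin{lemma}\label{lem:order}
If $c_i\le c_j$ then $\can{c_i}\preceq\can{c_j}$.
\end{lemma}

\begin{proof}
We use induction on $i$. If $i=-1$ then $\can{c_i}\sqsubseteq\can{c_j}$. Otherwise $i,j\ge0$ and $c_{j-1}\le c_{i-1}$. If $j=0$ then again $\can{c_i}\sqsubseteq\can{c_j}$. If $j>0$ then $c_i\le c_j<1$, so $i>0$ and $c_{i-2}\le c_{j-2}$. By the induction hypothesis $\can{c_{i-2}}\preceq\can{c_{j-2}}$. Now apply $n$ twice and use (\ref{eq:n}).
\end{proof}

\begin{lemma}\label{lem:normal}
Every case $x$ satisfies $x\equiv\can{\str(x)}$.
\end{lemma}

\begin{proof}
We use induction on $x=(X;Y)$. Let $u=\str(X)$ and $v=\str(Y)$. By the induction hypothesis we may assume that each premise has the form $\can w$. By Lemma~\ref{lem:laws} we may assume that $X$, $Y$ and all their bodies are non-empty. Neither step alters $u$ or $v$.

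Consider a body $B$ of $X$, and let $\can w$ be its premise of least strength. We can turn $B$ into $\{\can w\}$ in two ways. Replacing each premise by $\can w$ moves the case downward in $\preceq$, by Lemma~\ref{lem:order}. Deleting the other premises moves it upward in $\sqsubseteq$. So the new case is equivalent to the old. For a body of $Y$ the two directions are exchanged, with the same outcome.

All bodies are now singletons. In the same way, $X$ can be reduced to its strongest body, either by replacing the other premises with the strongest or by deleting the other bodies. These move the case in opposite directions, so the result is again equivalent. The same holds for $Y$. Therefore
\[
x\equiv(\{\{\can u\}\};\{\{\can v\}\}).
\]

If $u=0$ then (\ref{eq:merge}) gives $x\equiv(\emptyset;\{\emptyset,\{\can v\}\})$. This case is related to $\can0$ by $\sqsubseteq$ in both directions, so $x\equiv\can0$.

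If $u>0$ then $u=1-\half w$ for some $w\in S$, and $\can u\equiv n(\can w)$. Using (\ref{eq:merge}), reduction to the strongest body, and (\ref{eq:n}),
\[
x\equiv(\{\emptyset\};\{\{\can w\},\{\can v\}\})\equiv n(\can{\max(w,v)})\equiv\can{\min(u,1-\half v)}. \qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:chain}. Let $I$ be the set of $u\in S$ such that $\can u$ is accepted. By Lemma~\ref{lem:normal}, a literal is proved exactly when its strength is in $I$. By Lemma~\ref{lem:order}, $I$ is closed upward in $S$, and by Consistency $1\in I$.

Suppose $u\in S$ and $u<\frac23$. Take a theory in which $p$ has strength $u$, and add $p\Rightarrow q$ and $p\Rightarrow\neg q$, with $q$ new. Both $q$ and $\neg q$ have strength $\min(u,1-\half u)=u$, so Consistency gives $u\notin I$. Hence $I$ is a non-empty initial segment of the sequence $c_0,c_2,c_4,\ldots$, and the logic agrees with some $L_k$. \qed

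\section{Cut Leaves Two Treatments of Ambiguity}

The ends of the chain are familiar. A literal $q$ has strength greater than $\frac23$ iff some rule for $q$, and no rule for $\non q$, has all its premises of strength greater than $\frac23$. It has positive strength iff some rule for $q$ has all its premises of positive strength. It has strength $1$ iff some rule for $q$ has all its premises of strength $1$, and every rule for $\non q$ has a premise of strength $0$. On simple theories these are the inference rules for $\partial$, $\sigma$ and $\delta$. So, by induction along the order of the propositions, $L_\infty$ agrees with $\DL(\partial)$ and $L_0$ agrees with $\DL(\delta)$.

\begin{theorem}\label{thm:two}
A logic satisfies the five postulates if and only if it proves the same literals as $\DL(\partial)$ from every simple theory, or the same literals as $\DL(\delta)$ from every simple theory. The first alternative holds if it proves $q$ from $D_{amb}$, and the second if it does not.
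\end{theorem}

\begin{proof}
By Theorem~\ref{thm:chain} we need only determine which $L_k$ satisfy Cut.

If $L_0$ proves $p$ then $\pro(p)=1$ already, so adding $\Rightarrow p$ changes no strength. If $L_\infty$ proves $p$ then some rule for $p$ already has all its premises proved. By the description of $L_\infty$ above, and induction, adding $\Rightarrow p$ changes no verdict. So both satisfy Cut.

Let $0<k<\infty$. Take the theory of Example~\ref{ex:chain} with $m=2$, and add the rules
\[
p_2\Rightarrow q_0,\qquad \Rightarrow q_{i+1},\qquad q_i\Rightarrow\neg q_{i+1}\qquad(0\le i<2k).
\]
Then $q_i$ has strength $c_{i+2}$, so $L_k$ proves $q_0$ but not $q_{2k}$. After $\Rightarrow q_0$ is added, $q_i$ has strength $c_i$, and $q_{2k}$ is proved. Thus Cut fails.

Finally, $q$ has strength $\frac34$ in $D_{amb}$, so $L_\infty$ proves it and $L_0$ does not.
\end{proof}

\begin{theorem}\label{thm:indep}
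If any one postulate is omitted, or either half of Trivial Premises or of Consistency, then the remaining ones are satisfied by a logic that agrees on simple theories with neither $\DL(\partial)$ nor $\DL(\delta)$.
\end{theorem}

\begin{proof}
\emph{A Fortiori.} Call a rule credible if its premises can be derived by forward chaining within a set of literals that has no complementary pair. Prove $q$ when some rule for $q$ has all its premises proved and no rule for $\non q$ is credible. By induction the proved literals are consistent, since a rule whose premises are proved is then credible. The changes in Chaining and Trivial Premises affect the credibility of no remaining rule, and so preserve the required verdicts. Adding a presumption keeps credible rules credible, so Cut follows by induction. This logic does not prove $q$ from $D_{amb}$, but does when the last rule is changed to $p,\neg p\Rightarrow\neg q$.

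\emph{Chaining and Trivial Premises.} We alter the recursion for strength by setting $\str(q)=0$ in an exceptional situation, and prove the literals of strength $1$. The three exceptions are:
\begin{enumerate}
\item $\pro(q)<1$, when Chaining is omitted;
\item $\Rightarrow\non q$ is a rule, when Trivial Premises (a) is omitted;
\item there is a rule for $\non q$, when Trivial Premises (b) is omitted.
\end{enumerate}
By induction each recursion is monotonic in $\sqsubseteq$, since an exception that holds of a case holds of any case no better than it. Exceptions 2 and 3 hold of $Y\cup Y'$ iff they hold of $Y$ or of $Y'$, which gives Chaining. Exception 1 is unaffected by (a) and (b), exception 2 by (b), and exception 3 by (a). If $p$ is proved then $\pro(p)=1$ and $\pro(\non p)=0$, which gives Cut and excludes a proof of $\non p$. An unopposed presumption is always proved.

The first logic does not prove $q$ from $D_{amb}$, but does when $p\Rightarrow\neg q$ is replaced by $p\Rightarrow t$ and $t\Rightarrow\neg q$. The second proves $q$ from $D_{amb}$, but not when $\Rightarrow\neg p$ is replaced by $\Rightarrow t$ and $t\Rightarrow\neg p$. The third does not prove $q$ from $\{\Rightarrow q,\ p\Rightarrow\neg q\}$.

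\emph{Consistency and Cut.} For the two halves of Consistency, prove all literals of positive strength, or prove nothing. For Cut, take $L_1$.
\end{proof}

\section{Priorities, Strict Rules and Loops}

The postulates are silent about theories that are not simple. To compare expressiveness in the full language we must say how a logic extends to those theories. We follow the conventions of $\DL$, but leave open which teams of rules can win a conflict.

\begin{definition}
A \emph{defeat policy} is a relation ``$P$ beats $C$'' between finite sets of opposing rules. It depends only on the bipartite graph of pairs $r>s$ with $r\in P$ and $s\in C$, up to isomorphism, and satisfies the following.
\begin{enumerate}
\item[(D1)] If $P$ beats $C$ then $P\neq\emptyset$ and each member of $C$ is inferior to a member of $P$.
\item[(D2)] Every non-empty $P$ beats $\emptyset$.
\item[(D3)] Beating is preserved by enlarging $P$ and by shrinking $C$.
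\item[(D4)] If $C\neq\emptyset$, beating is preserved by removing from $P$ a rule that is superior to no member of $C$.
\end{enumerate}
\end{definition}

Team defeat and individual defeat are policies, and there are many between them.

\begin{example}\label{ex:frac}
For real $\rho\ge1$, let a non-empty $P$ beat $C$ if a total weight of at most $\rho$ can be distributed over $P$ so that the superiors of each member of $C$ weigh at least $1$ together. This is a policy, and for $\rho=1$ it is individual defeat. Suppose $P$ and $C$ each have $m$ members, and the $i$th member of $P$ is superior to members $i,\ldots,i+j-1$ (modulo $m$) of $C$, where $1\le j\le m$. Uniform weights, and summing the constraints, show that $P$ beats $C$ iff $\rho\ge m/j$. So these policies are all different.
\end{example}

Let $L$ satisfy the five postulates and let $\Pi$ be a policy. We use two reductions. The first turns a loop-free theory $D$ into a simple theory $D^\flat$, by applying the priorities and leaving unresolved conflicts to $L$. It has a proposition $q^\flat$ for each literal $q$, and is built along the order of the propositions. A rule of $D$ is \emph{established} if, for each premise $b$, $L$ accepts the case $x$ of $b^\flat$. It is \emph{live} if, for each such $x$, $L$ does not accept $n(x)$; that is, each premise is good enough to stop a presumption.
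\begin{itemize}
\item If $+\Delta q$, or if $-\Delta\non q$ and the established rules of $R_{sd}[q]$ beat the live rules of $R[\non q]$, then $D^\flat$ receives just the rule $\Rightarrow q^\flat$.
\item Otherwise it receives $B^\flat\Rightarrow q^\flat$ for the body $B$ of each rule of $R_{sd}[q]$ that is inferior to no established rule for $\non q$. It also receives $B^\flat\Rightarrow\neg q^\flat$ for the body $B$ of each rule for $\non q$, and $\Rightarrow\neg q^\flat$ if $+\Delta\non q$.
\end{itemize}

The second reduction unwinds any theory $D$ into a loop-free theory $D^{m}$. For each $q\in\Sigma(D)$ and $i\le m$ it has a pessimistic proposition $q_i^-$ and an optimistic one $q_i^+$. There are no rules for $q_0^-$, and $q_0^+$ is a fact. For $i<m$ and each sign $\epsilon$, the facts and rules for $q$ are copied with head $q_{i+1}^\epsilon$ and premises $b_i^\epsilon$. Those for $\non q$ are copied with head $\neg q_{i+1}^\epsilon$ and premises $b_i^{-\epsilon}$. These copies keep their arrows and their priorities against each other.

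\begin{definition}
A logic is \emph{conventional} if it satisfies the five postulates and, for some policy, the following hold for all $D$ and $q\in\Sigma(D)$.
\begin{description}
\item[Adjudication.] If $D$ is loop-free, then $D$ proves $q$ iff $D^\flat$ proves $q^\flat$.
\item[Finite Proofs.] $D$ has the conclusion $+q$ iff some $D^m$ proves $q_m^-$. It has the conclusion $-q$ iff some $D^m$ does not prove $q_m^+$.
\end{description}
\end{definition}

Neither condition chooses a treatment of ambiguity. By Theorem~\ref{thm:two}, that choice amounts to one parameter $\alpha$, the value of an ambiguous literal. We take $\alpha=0$ for blocking and $\alpha=\half$ for propagation. Put $N(0)=1$ and $N(u)=\alpha$ for $u>0$, and write $\wedge$ and $\vee$ for minimum and maximum.

A \emph{valuation} $x$ maps literals to $\{0,\alpha,1,2\}$. For a rule $r$, $x(r)$ is the least value of a premise, or $2$ if there is none. We say $r$ is established in $x$ if $x(r)\ge1$, and live in $x$ if $x(r)>0$. A literal is \emph{definite} in $x$ if it is a fact or the head of a strict rule $r$ with $x(r)=2$. Consider these conditions on valuations $x$ and $y$.
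\begin{enumerate}
\item[(W)] The rules of $R_{sd}[q]$ established in $x$ beat the rules of $R[\non q]$ live in $y$.
\item[(S)] Some rule of $R_{sd}[q]$ live in $x$ is inferior to no rule of $R[\non q]$ established in $y$.
\end{enumerate}
If $P$ beats $C$, then
\begin{equation}\label{eq:max}
\text{some member of $P$ is inferior to no member of $C$,}
\end{equation}
since otherwise (D1) would give a cycle in $>$. So (W) implies (S). Define
\[
G_q(x,y)=\begin{cases}1&\text{if (W)}\\ \alpha&\text{if (S) but not (W)}\\ 0&\text{otherwise,}\end{cases}
\]
\[
H_q(x,y)=\begin{cases}2&\text{if $q$ is definite in $x$}\\ G_q(x,y)\wedge\alpha&\text{if not, and $\non q$ is definite in $y$}\\ G_q(x,y)&\text{otherwise.}\end{cases}
\]
Both functions are non-decreasing in $x$ and non-increasing in $y$. Starting from $\lo_0=0$ and $\hi_0=2$, let $\lo_{i+1}=H(\lo_i,\hi_i)$ and $\hi_{i+1}=H(\hi_i,\lo_i)$. The limit $(\lo,\hi)$ is the least fixedpoint of this iteration, where pairs are ordered upward in the first component and downward in the second, in the manner of \cite{Fitting85}. Let $L(\alpha,\Pi)$ conclude $+q$ iff $\lo(q)\ge1$, and $-q$ iff $\hi(q)<1$. By the definition of $H$, we have $+\Delta q$ iff $\lo(q)=2$, and $-\Delta q$ iff $\hi(q)<2$.

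\begin{lemma}\label{lem:values}
As regards conclusions in the language of the theory, the conventional logics are exactly the logics $L(\alpha,\Pi)$. They include the four logics of $\DL$.
\end{lemma}

\begin{proof}
Define $h:S\to\{0,\alpha,1\}$ as follows. If $\alpha=0$ then $h(u)=1$ for $u>\frac23$, and $h(u)=0$ otherwise. If $\alpha=\half$ then $h$ fixes $0$ and $1$ and sends everything else to $\half$. In both cases $h$ preserves $\wedge$ and $\vee$, and $h(1-\half u)=N(h(u))$. By Theorem~\ref{thm:two}, a logic satisfies the postulates iff, for one choice of $\alpha$, it proves from simple theories just the literals with $h(\str(q))=1$.

If $D$ is loop-free then $v=H(v,v)$ has a unique solution, and $\lo=\hi=v$. We claim that $h(\str(q^\flat))=v(q)\wedge1$. Assume this for all premises of rules for $q$ and $\non q$. Then the two meanings of ``established'' and ``live'' agree, so the first clause in the definition of $D^\flat$ applies exactly when $v(q)\ge1$. In the second clause the value of $q^\flat$ is not $1$. That would require an established rule for $q$, no live rule against it, and $-\Delta\non q$, and then the first clause would apply by (D2). So the value is $\alpha$ if (S) holds and $0$ if not, which is $v(q)$. This proves the claim.

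Hence, given the postulates, Adjudication says that the logic proves the same literals as $L(\alpha,\Pi)$ from loop-free theories. In $D^m$, induction on $i$ gives $v(q_i^-)=\lo_i(q)$ and $v(q_i^+)=\hi_i(q)$. So Finite Proofs then says that the logic is $L(\alpha,\Pi)$. Conversely, on simple theories $v(q)=h(\str(q))$, by (D1) and (D2). Thus $L(\alpha,\Pi)$ satisfies the postulates, and by the same calculations it is conventional.

For the logics of $\DL$, identify $+\Delta q$, $+d\,q$ and $+d'q$ with $\lo(q)=2$, $\lo(q)\ge1$ and $\lo(q)>0$. Identify $-\Delta q$, $-d\,q$ and $-d'q$ with $\hi(q)<2$, $\hi(q)<1$ and $\hi(q)=0$. The iteration then applies the inference rules of $\DL(d)$, except that references to $\pm\Delta q$ and $\pm\Delta\non q$ are replaced by their defining conditions. This replacement does not alter the least fixedpoint.
\end{proof}

Part of this carries over to logics that treat loops differently. Extend $\sqsubseteq$ to literals of arbitrary plain theories, as the greatest relation satisfying its three defining clauses.

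\begin{corollary}\label{cor:loops}
Suppose $L$ satisfies the five postulates, with A Fortiori holding for all plain theories. Then there is $d\in\{\partial,\delta\}$ such that, in every plain theory, $L$ proves $q$ if $\DL(d)$ derives $+d\,q$, and does not prove $q$ if $\DL(d)$ derives $-d\,q$.
\end{corollary}

\begin{proof}
Unwind the theory, but give $q_0^-$ the case $\can0$ and $q_0^+$ the case $\can1$. The result is simple, and $q_i^-\sqsubseteq q\sqsubseteq q_i^+$ by induction on $i$. By Theorem~\ref{thm:two} and the calculation above, $L$ proves $q_i^-$ iff $\lo_i(q)\ge1$, and $q_i^+$ iff $\hi_i(q)\ge1$. Now apply A Fortiori.
\end{proof}

\section{Any Defeat Policy Simulates Any Other}

We now transform a theory $D=(F,R,>)$ in $L(\alpha,\Pi)$ into a theory $T(D)$ in $L(\alpha,\Pi')$. The transformation works out the effect of the priorities using new propositions, and attaches the result to each original literal by rules without priorities.

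The new propositions act as gates, whose values do not depend on $\Pi'$. A proposition with unopposed defeasible rules computes a maximum of minima of its premises, truncated at $1$. The rules $\Rightarrow g$ and $\Rightarrow\neg g$ give $g$ the constant value $\alpha$. The rules
\[
r:\ \Rightarrow g\qquad\quad s:\ b\Rightarrow\neg g\qquad\quad s>r
\]
give $g$ the value $1-u$ when $b$ has value $u\le1$. We write this gate as $\nt b$. Its lower value is computed from the upper value of $b$, and vice versa.

$T(D)$ consists of the following, where $q$ ranges over $\Sigma(D)$.
\begin{enumerate}
\item The facts of $D$.
\item\label{pt:strict} A rule $B\rightarrow e_q$ for each strict rule $B\rightarrow q$ of $D$, and a rule $\Rightarrow\neg e_q$ superior to all of these.
\item A rule $B\Rightarrow b_r$ for each rule $r$ of $D$, where $B$ is the body of $r$.
\item\label{pt:gates} Gates computing
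\begin{align*}
win_q&=\bigvee_{(P,C)}\Bigl(\bigwedge_{r\in P}b_r\ \wedge\bigwedge_{s\in R[\non q]\setminus C}\nt b_s\Bigr)\\
w_q&=(\alpha\vee win_q)\ \wedge\bigvee_{r\in R_{sd}[q]}\Bigl(b_r\ \wedge\bigwedge_{s\in R[\non q],\ s>r}\nt b_s\Bigr)\\
z_q&=\nt w_q\ \wedge\bigvee_{s\in R[\non q]}b_s
\end{align*}
where $(P,C)$ ranges over the pairs $P\subseteq R_{sd}[q]$, $C\subseteq R[\non q]$ such that $P$ beats $C$ under $\Pi$.
\item The rules $e_q\rightarrow q$, \ $w_q\Rightarrow q$ \ and \ $z_q\leadsto\non q$.
\end{enumerate}
Point~\ref{pt:strict} is a device from \cite{Maher12}. It gives $e_q$ the value $2$ if the body of a strict rule for $q$ has value $2$, and the value $0$ otherwise. The proposition $w_q$ is the verdict of the rules of $D$ on $q$. The proposition $z_q$ is the opposition that $D$ would offer to a new rule for $q$.

\begin{example}
Let $D$ have presumptions $r_1,r_2$ for $p$ and $r_3,r_4$ for $\neg p$, with $r_1>r_3$ and $r_2>r_4$. Consider $D$ in $\DL(\delta^*)$. No single rule wins, so $w_p$ and $z_p$ have value $\half$. Both rules for $\neg p$ are overruled, so $w_{\neg p}$ has value $0$. If $\Rightarrow p$ is added to $D$, then $p$ remains unproved and $\neg p$ remains unsupported. The same happens in $T(D)$, under any policy, because $z_p\leadsto\neg p$ opposes $p$ without supporting $\neg p$.
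\end{example}

\begin{theorem}\label{thm:sim}
Let $L$ and $L'$ be conventional logics. Then $L'$ simulates $L$ with respect to addition of rules if and only if they agree on whether $D_{amb}$ proves $q$. If $L$ uses team or individual defeat, the simulating theory can be computed in polynomial time.
\end{theorem}

\begin{proof}
Suppose they disagree. Let $D$ be empty and, given any $D'$, let $A$ be a copy of $D_{amb}$ in propositions that do not occur in $D'$. By Lemma~\ref{lem:values}, $D'$ has no effect on the conclusions about these propositions. So $D'$ does not simulate $D$.

Suppose they agree, so that $L=L(\alpha,\Pi)$ and $L'=L(\alpha,\Pi')$. Let $A$ be a set of rules that avoids the new propositions of $T(D)$. Fix any lower and upper valuations $x,y$ of $\Sigma(D+A)$. The new propositions depend on these without loops, so their equations have a unique solution, which is monotonic in the pair $(x,y)$. We show that, once this solution is substituted, each $q\in\Sigma(D+A)$ has the same equation in $T(D)+A$ as in $D+A$. The fixedpoints then correspond in an order-preserving way, so the least fixedpoints agree. We treat the lower value of $q$; for the upper value, exchange $x$ and $y$.

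If $q\notin\Sigma(D)$ then all rules for $q$ and $\non q$ are in $A$. They have no priorities, so the policy is irrelevant, by (D1) and (D2).

Let $q\in\Sigma(D)$, and put $g=G_q(x,y)$ and $g'=G_{\non q}(y,x)$, both computed in $D$ under $\Pi$. By (D3), the lower value of $\alpha\vee win_q$ is $1$ if (W) holds, and it is $\alpha$ otherwise. The lower value of the other factor of $w_q$ is positive iff (S) holds, and by (\ref{eq:max}) it is $1$ if (W) holds. Hence the lower value of $w_q$ is $g$. Likewise, the upper value of $w_{\non q}$ is $g'$.

By point~\ref{pt:strict}, the two theories agree on whether $q$ is definite in $x$, and on whether $\non q$ is definite in $y$. If $q$ is definite, both give it the value $2$. Assume it is not, so that $e_q$ has lower value $0$. Truncating all values at $1$, and taking empty maxima to be $0$, let
\begin{itemize}
\item $a$ be the greatest value in $x$ of a strict or defeasible rule of $A$ for $q$;
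\item $a'$ be the greatest value in $y$ of a rule of $A$ for $\non q$, or $1$ if $\non q$ is definite in $y$;
\item $m$ be the greatest value in $y$ of a rule of $D$ for $\non q$.
\end{itemize}

In $D+A$ the value of $q$ is
\begin{equation}\label{eq:left}
\bigl(g\vee(a\wedge N(m))\bigr)\wedge N(a').
\end{equation}
To see this, consider first when the value is $1$. By (D1) this requires $a'=0$. If also $m=0$, then by (D1) and (D2) it happens iff $g=1$ or $a=1$. If $a'=0$ and $m>0$, then by (D3) and (D4) the added rules make no difference, and it happens iff $g=1$. This agrees with (\ref{eq:left}), and settles the case $\alpha=0$. When $\alpha=\half$, the value is positive iff (S) holds in $D+A$, that is, iff $g>0$ or $a>0$. This also agrees with (\ref{eq:left}).

In $T(D)+A$ the rules for $q$ and $\non q$ have no priorities, and $e_{\non q}\rightarrow\non q$ is live only if $\non q$ is definite in $y$. The upper value of $z_q$ is $z=(1-g)\wedge m$. So the value of $q$ is
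\begin{equation}\label{eq:right}
(g\vee a)\wedge N(z\vee g')\wedge N(a').
\end{equation}

Suppose $g=1$. Then $z=0$. By (D1), each rule of $D$ for $\non q$ that is live in $y$ is inferior to a rule for $q$ established in $x$. So (S), and hence (W), fails for $G_{\non q}(y,x)$, and $g'=0$. Both (\ref{eq:left}) and (\ref{eq:right}) equal $N(a')$.

Suppose $g<1$. Then $z>0$ iff $m>0$. Since $g'\le m$, we have $N(z\vee g')=N(m)$. Since $g\le\alpha\le N(m)$, distributivity gives $(g\vee a)\wedge N(m)=g\vee(a\wedge N(m))$. Again (\ref{eq:left}) and (\ref{eq:right}) are equal. Thus $T(D)$ simulates $D$.

Only $win_q$ can be more than polynomial in size, and the proof uses only the condition under which it has value $1$. So it may be replaced by any circuit of $\wedge$ and $\vee$ gates that computes the same Boolean function of the inputs $b_r$ and $\nt b_s$. With $r$ ranging over $R_{sd}[q]$ and $s$ over $R[\non q]$, for team and individual defeat we can use, respectively,
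\[
\Bigl(\bigvee_r b_r\Bigr)\wedge\bigwedge_s\Bigl(\nt b_s\vee\bigvee_{r>s}b_r\Bigr)
\qquad\text{and}\qquad
\bigvee_r\Bigl(b_r\wedge\bigwedge_{s:\ r\not>s}\nt b_s\Bigr).\qedhere
\]
\end{proof}

The policies of Example~\ref{ex:frac} are distinguished by theories consisting of presumptions and priorities. Hence there is a continuum of conventional logics for each value of $\alpha$. By Theorem~\ref{thm:sim} they have just two degrees of expressiveness, those of $\DL(\partial)$ and $\DL(\delta)$, and these degrees are incomparable.

\section{Discussion}

Figure~\ref{fig:chain} shows the regular logics, ordered by the literals they prove from simple theories. The two design choices of $\DL$ turn out to be of different kinds. Between individual and team defeat there is a continuum of policies, and the choice among them does not affect what can be simulated. Between propagation and blocking there are countably many regular treatments, and all of them violate Cut. A proposal for a third treatment of ambiguity on simple theories must therefore give up one of the postulates, and Theorem~\ref{thm:indep} shows that giving up any one is enough.

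\begin{figure}[ht]
\[
\DL(\delta)=L_0\ \subset\ \underbrace{L_1\ \subset\ L_2\ \subset\ L_3\ \subset\ \cdots}_{\text{Cut fails}}\ \subset\ L_\infty=\DL(\partial)
\]
\caption{All regular logics, as they behave on simple theories}
\label{fig:chain}
\end{figure}

The chain also has a description without numbers. Let $E_0$ be the closure of a simple theory under its rules, ignoring conflicts. Let $E_{i+1}$ be the closure under those rules that have no opposing rule with body contained in $E_i$. By induction, $E_{2k}$ consists of the literals of strength at least $c_{2k+1}$, and $E_{2k+1}$ of those of strength at least $c_{2k}$. So $L_k$ proves exactly $E_{2k+1}$. This is an alternating iteration like that of Van Gelder \cite{VG93}. Propagation is its first underestimate, and blocking is its limit.

The closest work is that of Maher \cite{Maher12,Maher13}. Theorem~\ref{thm:sim}, restricted to the four logics of $\DL$, recovers his results on addition of rules, and $D_{amb}$ is essentially the example used in \cite{Maher12} to separate the two treatments. The same notion of simulation was later applied to a further logic in \cite{Maher20}. Those papers, like the inclusion theorem of \cite{TOCL10}, begin from given inference rules. Here the inference rules for simple theories are derived from postulates.

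For inheritance networks, Makinson and Schlechta \cite{MS91} identified difficulties of the directly sceptical approach, and Stein \cite{Stein92} and Schlechta \cite{Schlechta93} proved limits on its ability to capture the intersection of extensions. Such results say what the approach cannot do. We know of no earlier result that lists all the treatments of ambiguity that a set of postulates permits.

Several of our tools come from elsewhere. Brass and Dix \cite{BD99} characterized semantics of logic programs by the transformations they admit, and Chaining and Trivial Premises are in that tradition. The relation $\sqsubseteq$ is a form of alternating simulation \cite{AHKV98}. Numerical strengths similar to $\str$, which oscillate along chains of attack, appear in gradual argumentation \cite{BH01,CL05}. There the numerical scale is part of the definition. In Lemma~\ref{lem:normal} its order is obtained from postulates that mention only provability, and the particular numbers are immaterial.

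\section{Conclusion}

On loop-free theories of defeasible rules without priorities, blocking and propagation are the only treatments of ambiguity that satisfy five independent postulates. Without Cut, the solutions form one chain between them. For logics that also satisfy Adjudication and Finite Proofs, the treatment of ambiguity completely determines expressiveness with respect to addition of rules.

Those two conditions are assumptions, and we have not derived them from the postulates. In particular, well-founded defeasible logic \cite{MG99} refutes $p$ from $p\Rightarrow p$ and so violates Finite Proofs. Theorem~\ref{thm:two} applies to it, but Theorem~\ref{thm:sim} does not. It remains to classify degrees of expressiveness when these two conditions are relaxed.

\end{document}
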